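# A Short Proof of the Bellman Error Bound for Learning from Limited Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the Bellman error bound of Kim, Farahmand, Pineau and Precup for Approximate Policy Iteration with Demonstration (APID). The idea is to add Gaussian noise to the values of the Bellman residual, with correlations taken from the kernel and the same variance at every point. Such noise raises each expected square by the same amount, so it cancels when training and test errors are compared. This replaces Rademacher complexity, the contraction principle, and concentration of empirical processes by one finite-dimensional Gaussian integral. The proof is self-contained, and its bound is term by term no larger than the original one.

## 1 Introduction

Learning from Demonstration is difficult when the expert provides few examples or makes mistakes. APID [1] addresses this by letting demonstrations and reinforcement learning (RL) data shape the same value function. Its main guarantee, Theorem 1 of [1], bounds the true Bellman error after one policy evaluation step.

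The only published proof that we know of is the original one, which rests on four results:

1. a Talagrand-type concentration inequality combined with symmetrization [2];
2. the contraction principle for Rademacher averages [3];
3. an estimate of the Rademacher complexity of a ball in a reproducing kernel Hilbert space (RKHS) [3];
4. Bernstein's inequality.

The textbook version of this route [4, Chapter 26] uses McDiarmid's inequality in the first step. It must still concentrate a supremum, symmetrize it, contract it, and estimate what remains.

Our contribution is a proof that takes no supremum over a function class and quotes none of these results. From the usual route it keeps only a second, independent sample. Its tools are the inequalities of Jensen, Markov and Cauchy–Schwarz, the first four moments of a Gaussian, and the estimates $\cosh y\le e^{y^2/2}$ on $\mathbb R$ and $e^y\le1+2y$ on $[0,1]$.

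## 2 The APID Algorithm

We follow the notation of [1]. A Markov decision process has a measurable state space $\mathcal X$, a finite action set $\mathcal A$, a transition kernel $P$, a discount factor $\gamma\in[0,1)$, and a mean reward $r$ with $|r|\le R_{\max}$. The Bellman operator of a policy $\pi$ is

$$(T^\pi Q)(x,a)=r(x,a)+\gamma\int Q(x',\pi(x'))\,P(\mathrm dx'|x,a),$$

and its fixed point is the action-value function $Q^\pi$.

The data are state-action pairs $\mathcal D_{\mathrm{RL}}=\{Z_i\}_{i=1}^n$ and demonstrations $\mathcal D_{\mathrm E}=\{(X_j,\pi_E(X_j))\}_{j=1}^m$ of an expert policy $\pi_E$. Write $\|g\|_n^2=\frac1n\sum_{i=1}^n g(Z_i)^2$ and $\|g\|_\nu^2=\int g^2\,\mathrm d\nu$. Disagreement with the expert is measured by the hinge loss

$$h_Q(x)=\Big[1-\Big(Q(x,\pi_E(x))-\max_{a\in\mathcal A\setminus\pi_E(x)}Q(x,a)\Big)\Big]_+ .$$

Given a function class $\mathcal F^{|\mathcal A|}$, a regularizer $J$, and weights $\alpha,\lambda>0$, the estimate analyzed in [1] is

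$$\hat Q\in\operatorname*{argmin}_{Q\in\mathcal F^{|\mathcal A|}}L(Q),\qquad L(Q)=\|Q-T^\pi Q\|_n^2+\frac\alpha m\sum_{j=1}^m h_Q(X_j)+\lambda J^2(Q).\tag{1}$$

This is problem (2) of [1] with its slack variables eliminated.

## 3 Theoretical Analysis

We work under the hypotheses of [1], stated in the form in which the original proof uses them.¹

**Assumption A1 (Sampling)** The variables $Z_1,\dots,Z_n\sim\nu_{\mathrm{RL}}$ and $X_1,\dots,X_m\sim\nu_{\mathrm E}$ are mutually independent.

**Assumption A2 (RKHS)** The class $\mathcal F^{|\mathcal A|}$ lies in the RKHS $\mathcal H$ of a kernel with $\mathsf K(z,z)\le1$ for all $z$. It contains $0$, and its members are bounded in absolute value by $Q_{\max}$.

**Assumption A3 (Function Approximation Property)** The class $\mathcal F^{|\mathcal A|}$ contains $Q^\pi$ and $Q^{\pi_E}$.

**Assumption A4 (Expansion of Smoothness)** There are constants $L_R,L_P\ge0$ such that every $Q\in\mathcal F^{|\mathcal A|}$ satisfies $T^\pi Q\in\mathcal F^{|\mathcal A|}$ and $J(T^\pi Q)\le L_R+\gamma L_PJ(Q)$.

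**Assumption A5 (Regularizer)** $J(Q)=\|Q\|_{\mathcal H}$.

Three comments relate this list to the printed one. First, the class in [1] consists of $Q_{\max}$-bounded combinations of kernel functions centred at the data. Our class may depend on the data in any way, so that case is included. Second, the inclusion $T^\pi Q\in\mathcal F^{|\mathcal A|}$ is stated in [1] in the discussion of A4. Third, A5 is printed in [1] for pseudo-norms, but the proof there takes $J$ to be the RKHS norm when it bounds the Rademacher complexity. Some such link between $J$ and $\mathsf K$ is necessary for the theorem to hold.²

To state the result, define

$$B=\frac{(1+\gamma L_P)\sqrt{R_{\max}^2+\alpha}}{\sqrt\lambda}+L_R,$$

$$U(Q)=2\|Q-T^\pi Q\|_{\nu_{\mathrm{RL}}}^2+2\alpha\,\mathbb E_{X\sim\nu_{\mathrm E}}[h_Q(X)]+\lambda J^2(Q).$$

The first term of $U(Q^\pi)$ is zero.

**Theorem 1.** *Fix a policy $\pi$, weights $\alpha,\lambda>0$, sample sizes $n,m\ge1$, and $\delta\in(0,1)$. Under A1–A5, with probability at least $1-\delta$, the estimate (1) satisfies*

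$$\begin{aligned}\|\hat Q-T^\pi\hat Q\|_{\nu_{\mathrm{RL}}}^2\le{}&\frac{26\,Q_{\max}B}{\sqrt n}+\min\{U(Q^\pi),U(Q^{\pi_E})\}\\&+4Q_{\max}^2\left(\sqrt{\frac{2\ln(2/\delta)}n}+\frac{\ln(2/\delta)}n\right)+\alpha\frac{(1+2Q_{\max})\ln(2/\delta)}m.\end{aligned}\tag{2}$$

*In particular, it satisfies the bound of [1, Theorem 1]:*

$$\begin{aligned}\|\hat Q-T^\pi\hat Q\|_{\nu_{\mathrm{RL}}}^2\le{}&64\,Q_{\max}\frac{\sqrt{n+m}}nB+\min\{U(Q^\pi),U(Q^{\pi_E})\}\\&+4Q_{\max}^2\left(\sqrt{\frac{2\ln(4/\delta)}n}+\frac{6\ln(4/\delta)}n\right)+\alpha\frac{20(1+2Q_{\max})\ln(8/\delta)}{3m}.\end{aligned}\tag{3}$$

The complete proof is in the supplementary material below. Unlike (3), the bound (2) does not deteriorate as $m$ grows. For example, taking $\lambda=n^{-1/3}$ and $\alpha=O(n^{-1/3})$ gives an error of $O_P(n^{-1/3})$ for any number of demonstrations. This gain is a by-product, and a more careful Rademacher calculation would also remove $m$ from the first term.

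## 4 Discussion

We proved the APID guarantee with two applications of Markov's inequality, one for the learned residual and one for a fixed comparison function. The comparison of $\hat Q$ with $0$, $Q^\pi$ and $Q^{\pi_E}$ is taken from [1], and the fixed function is handled by the usual Chernoff argument. The main simplification is in the passage from empirical to true error, Lemma 2. Later work on RL with demonstrations, such as [5, 6], studies other algorithms.

The ideas behind Lemma 2 have a history. A change of measure followed by Jensen's inequality is the PAC-Bayesian method [7], and its use with shifted Gaussians goes back to Langford and Shawe-Taylor [8]. Reference measures that depend symmetrically on a training sample and a second sample are developed by Catoni [9, Chapter 3]. Inequality (4) below is an instance of an exponential inequality for symmetric variables found in de la Peña [10].

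The closest argument to ours is Oliveira's lower tail bound for random quadratic forms [11], which builds on Audibert and Catoni [12]. Giulini [13] and Zhivotovskiy [14] obtained related dimension-free bounds. These quadratic-form results assume that fourth and second moments are comparable in every direction, which A1–A5 do not provide. Moreover, Gaussian smoothing in [11] leaves a random trace term that needs its own concentration argument.

Our adaptation is to perturb only $2n$ function values, using the kernel matrix with its diagonal raised to a constant. This one choice cancels the trace term, makes the covariance invertible, and keeps the calculation finite-dimensional for any RKHS.

Like the original theorem, our result concerns the exact Bellman operator. It would be interesting to find an equally short analysis of the sampled, projected variant used in the experiments of [1].

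## Footnotes

¹ As usual, the kernel is measurable, and estimates are jointly measurable in the data and their argument.

² The pseudo-norm $J\equiv0$ would violate (3). Take $2n$ states, two actions, $r=0$, $\gamma=0$, $L_R=L_P=0$, $Q_{\max}=1$, and $\mathsf K(z,z')=\mathbf 1\{z=z'\}$. Let both datasets draw states uniformly and use only the first action $a_1$, and let $\mathcal F^{|\mathcal A|}$ be the class of [1]. Once every state has been demonstrated, $\hat Q(x,a_1)=1$ at each state missed by $\mathcal D_{\mathrm{RL}}$, so the left side of (3) is at least $1/2$. For $\alpha=1/10$ and fixed $\delta$, the right side approaches $1/5$ when $n$, then $m$, then $\lambda$ are chosen large.

## References

[1] B. Kim, A.-m. Farahmand, J. Pineau, and D. Precup. Learning from limited demonstrations. In *NIPS*, pages 2859–2867, 2013, with supplementary material.

[2] P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33(4), 2005.

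[3] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

[4] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[5] B. Piot, M. Geist, and O. Pietquin. Boosted Bellman residual minimization handling expert demonstrations. In *ECML PKDD*, 2014.

[6] J. Chemali and A. Lazaric. Direct policy iteration with demonstrations. In *IJCAI*, 2015.

[7] D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 37, 1999.

[8] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *NIPS*, 2002.

[9] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS Lecture Notes–Monograph Series 56, 2007.

[10] V. H. de la Peña. A general class of exponential inequalities for martingales and ratios. *Annals of Probability*, 27(1):537–564, 1999.

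[11] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

[12] J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Annals of Statistics*, 39(5), 2011.

[13] I. Giulini. Robust dimension-free Gram operator estimates. arXiv:1511.06259, 2015.

[14] N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.

---

# Supplementary Material: Proof of Theorem 1

We need one lemma, which compares the true and empirical norms of a function chosen after seeing the data.

**Lemma 2** (Norm Comparison). *Let $Z_1,\dots,Z_n$ be i.i.d. with law $\nu$, and suppose $\mathsf K(z,z)\le1$ for all $z$. Let $g\in\mathcal H$ be a random function, possibly dependent on the $Z_i$, with $\|g\|_\infty\le M$ and $\|g\|_{\mathcal H}\le B$ for constants $M,B>0$. For each $\ell>0$, with probability at least $1-e^{-\ell}$,*

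$$\Delta\triangleq\|g\|_\nu^2-\|g\|_n^2\le\sqrt{\frac2n}\,\Big(9MB+M^2\sqrt\ell\Big).$$

*Proof.* Replacing $g$ by $g/M$ and $B$ by $B/M$, we may assume $M=1$. Let $t,\tau>0$ be constants, to be chosen at the end. Draw $Z_{n+1},\dots,Z_{2n}$ i.i.d. from $\nu$, independently of $(g,Z_1,\dots,Z_n)$. Put $v=(g(Z_i))_{i\le2n}$ and $G=(\mathsf K(Z_i,Z_j))_{i,j\le2n}$.

Given $g$ and all $2n$ points, draw $W\sim\mathcal N(0,\Sigma)$, where

$$\Sigma_{ii}=\tau,\qquad\Sigma_{ij}=\tfrac\tau2G_{ij}\quad(i\ne j).$$

Since $G_{ii}\le1$, we have $\Sigma\succeq\frac\tau2(G+I)\succ0$. Write $\mathbb E_W$ for the conditional expectation over $W$ alone. For $x\in\mathbb R^{2n}$, define

$$D_i(x)=x_{n+i}^2-x_i^2,\qquad F(x)=\sum_{i=1}^n\Big(tD_i(x)-\frac{t^2}2D_i(x)^2\Big).$$

*Symmetry.* The $Z_i$ are i.i.d., and permuting them permutes the rows and columns of $\Sigma$. So the unconditional law of $W$ is invariant under permutations of coordinates. Swapping coordinates $i$ and $n+i$ negates $D_i$ and leaves the other $D_j$ unchanged. Averaging over all $2^n$ sets of swaps gives

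$$\mathbb E\,e^{F(W)}=\mathbb E\prod_{i=1}^n\cosh\big(tD_i(W)\big)\,e^{-t^2D_i(W)^2/2}\le1.\tag{4}$$

*Shift.* Let $u=\Sigma^{-1}v$ and $q=u^\top v=u^\top\Sigma u$. By the reproducing property and Cauchy–Schwarz,

$$q^2=\Big\langle g,\sum_{i=1}^{2n}u_i\mathsf K(\cdot,Z_i)\Big\rangle_{\mathcal H}^2\le B^2u^\top Gu\le\frac{2B^2}\tau q,$$

so $q/2\le B^2/\tau$. The density $p$ of $\mathcal N(0,\Sigma)$ satisfies $p(v+x)=p(x)e^{-u^\top x-q/2}$. Translating by $v$ and applying Jensen's inequality, we obtain

$$\mathbb E_We^{F(W)}=\mathbb E_We^{F(v+W)-u^\top W-q/2}\ge\exp\Big(\mathbb E_WF(v+W)-\frac{B^2}\tau\Big).\tag{5}$$

*Moments.* Under $\mathbb E_W$, each $(v_i+W_i)^2$ has mean $v_i^2+\tau$ and variance $4v_i^2\tau+2\tau^2\le4\tau+2\tau^2$. The two copies of $\tau$ cancel in a difference, so $D_i(v+W)$ has mean $D_i(v)\in[-1,1]$. Its variance is at most $4(4\tau+2\tau^2)$, so its second moment is at most $(1+8\tau)^2$. Hence

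$$\mathbb E_WF(v+W)\ge t\sum_{i=1}^nD_i(v)-\frac{nt^2}2(1+8\tau)^2.\tag{6}$$

Given $(g,Z_1,\dots,Z_n)$, the sum $\sum_iD_i(v)$ has mean $n\Delta$. Jensen's inequality and (4)–(6) therefore yield

$$\mathbb E\,e^{nt\Delta}\le\mathbb E\,e^{t\sum_iD_i(v)}\le\exp\Big(\frac{nt^2}2(1+8\tau)^2+\frac{B^2}\tau\Big).$$

Now set $s=B+\sqrt\ell$, $\tau=B/s$, and $t=\sqrt{2/n}\;s/(1+8\tau)$. The last exponent becomes $s^2+Bs$. By Markov's inequality, with probability at least $1-e^{-\ell}$,

$$nt\Delta\le s^2+Bs+\ell\le2s^2.$$

Dividing by $nt$ gives $\Delta\le\sqrt{2/n}\;s(1+8\tau)=\sqrt{2/n}\,(9B+\sqrt\ell)$. $\square$

*Proof of Theorem 1.* Put $\ell=\ln(2/\delta)$, $M=2Q_{\max}$, and $g=\hat Q-T^\pi\hat Q$. By A2 and A4, the Bellman residual of every member of $\mathcal F^{|\mathcal A|}$ is bounded by $M$. The case $M=0$ is thus trivial, and we assume $M>0$.

Comparing $\hat Q$ with $0$ in (1) gives $\lambda J^2(\hat Q)\le L(\hat Q)\le L(0)\le R_{\max}^2+\alpha$. By A4 and A5,

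$$\|g\|_{\mathcal H}\le(1+\gamma L_P)J(\hat Q)+L_R\le B.$$

Lemma 2, together with $18\sqrt2<26$, shows that with probability at least $1-\delta/2$,

$$\|g\|_{\nu_{\mathrm{RL}}}^2\le\|g\|_n^2+\frac{26\,Q_{\max}B}{\sqrt n}+4Q_{\max}^2\sqrt{\frac{2\ell}n}.\tag{7}$$

Next, let $Q_0$ be whichever of $Q^\pi$ and $Q^{\pi_E}$ has the smaller value of $U$. This choice does not depend on the data. The quantity $S=L(Q_0)-\lambda J^2(Q_0)$ is a sum of $n+m$ independent variables $Y_k\in[0,c]$, where

$$c=\frac{4Q_{\max}^2}n+\frac{\alpha(1+2Q_{\max})}m.$$

Since $e^y\le1+2y$ on $[0,1]$,

$$\mathbb E\,e^{S/c}\le\prod_k\big(1+2\,\mathbb E[Y_k]/c\big)\le e^{2\mathbb E[S]/c}.$$

By Markov's inequality, $S\le2\mathbb E[S]+c\ell$ with probability at least $1-\delta/2$. On that event, A3 and the optimality of $\hat Q$ give

$$\|g\|_n^2\le L(\hat Q)\le L(Q_0)\le2\mathbb E[S]+\lambda J^2(Q_0)+c\ell=U(Q_0)+c\ell.\tag{8}$$

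Both (7) and (8) hold with probability at least $1-\delta$, and substituting (8) into (7) gives (2). Finally, $1/\sqrt n\le\sqrt{n+m}/n$, so each term of (2) is at most the corresponding term of (3). $\square$
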